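# Masked Training without Exact Gradients: Implementable Stepsizes for Partial SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial SGD is a template for training methods that evaluate gradients at perturbed parameters and update only some coordinates. Its convergence theorem, due to Mohtashami, Jaggi and Stich, prescribes a stepsize computed from two exact gradients in every step. Results for constant stepsizes instead require an upper bound on the perturbed gradient, and deteriorate as that bound grows.

We remove both requirements. A stepsize computed from the norms of a few masked stochastic gradients makes the average gradient norm small within the original sample complexity, with no logarithmic loss and no knowledge of the alignment constants. Sampling one more norm, at the unperturbed parameters, also recovers the original mean-square guarantee. Two lower bounds show that neither kind of extra sampling can simply be omitted.

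## 1 Introduction

Dropout, slimmable networks and extragradient methods all apply a gradient computed away from the current parameters, often to only part of the model. Mohtashami, Jaggi and Stich (2022), hereafter MJS, analyze these methods together under the name *partial SGD*. Their main theorem bounds the average squared gradient norm by $\epsilon$ after

$$
\mathcal O\Big(\frac{q^4\sigma^2}{\epsilon^2}+\frac{q^2(M+1)}{\epsilon}\Big)\cdot LF_0 \tag{1}
$$

steps. Here $M$ and $\sigma^2$ describe the noise, and $q$ measures how much masking and perturbation distort the gradient.

The theorem allows the perturbed gradient to be arbitrarily larger than the true one. This matters because a sub-network can be far from stationary when the full network is nearly trained. To compensate, the stepsize contains a factor $\alpha_t$ that depends on the exact gradients at the current and perturbed parameters. A stochastic method cannot compute this factor, and MJS suggest tuning a constant in its place. We show that stochastic gradients alone suffice to attain (1).

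**Contributions.**

- We give a stepsize rule that observes only masked stochastic gradients at the perturbed point. It reaches average gradient norm $\sqrt\epsilon$ within the budget (1), counting every sample (Theorem 1).
- With one more sampled norm per step, we obtain the mean-square conclusion of MJS within the same budget (Theorem 3).
- We prove that no rule restricted to the perturbed point can guarantee convergence with one sample per step when $M>1$ (Theorem 4). Even without noise, the optimal mean-square rate of such rules is $\Theta(qLF_0/\sqrt T)$, and our rule attains it (Theorem 5).

## 2 Related Work

Partial SGD is a form of SGD with biased gradients (Ajalloeian and Stich, 2020). The Biased ABC framework of Demidovich et al. (2023) subsumes many earlier assumptions in this area. It requires the second moment of the update to be bounded in terms of the true gradient and the loss, which does not follow from the hypotheses of MJS. Shyam and Bullins (2026) prove lower bounds for a different model, in which the bias has bounded norm.

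Normalization is a natural response to an unknown scale. However, normalizing or clipping a stochastic gradient changes its expected direction (Hazan et al., 2015; Koloskova et al., 2023). For unbiased oracles, mini-batches control this error (Hübler et al., 2024; Lobanov and Koloskova, 2026). In partial SGD the useful component may be only a $1/q$ fraction of the update. Making the relative sampling error that small multiplies the batch size by $q^2$.

Our rule combines two existing ideas. Yang et al. (2024) compute the normalizer from an independent sample, assuming an almost sure noise bound with relative coefficient below one. McLeish (2011) and Rhee and Glynn (2015) estimate a limit without bias by sampling from a telescoping series. We add a stopping rule that depends on the vector being normalized. It gives an exact expected direction, bounded second moment and bounded expected cost at every scale, assuming only a variance bound.

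Hübler et al. (2024, Theorem 6) show that normalized SGD with a prescribed stepsize can have mean-square rate $T^{-1/2}$. Our Theorem 5 covers all adaptive and randomized rules that sample only at the perturbed point, and determines the dependence on $q$. As in Carmon et al. (2020), its construction introduces new coordinates at each step.

## 3 Convergence Analysis

We minimize $f:\mathbb R^d\to\mathbb R$ with $f^\star=\inf f>-\infty$. Let $F_0>0$ be an upper bound on $f(x_0)-f^\star$.

### 3.1 Partial SGD

At step $t$, a *training scheme* chooses a mask $p_t\in\mathcal P\subseteq\{0,1\}^d$ and a perturbed point $\tilde x_t$. Both may depend arbitrarily on $f$ and on the past. We write $\mathbb E_t$ for expectation given the past and these choices, and set

$$
u_t=\nabla f(x_t),\qquad h_t=p_t\odot\nabla f(\tilde x_t).
$$

A *block* is the average of $b$ fresh samples of $p_t\odot g(\tilde x_t)$, where $g$ is the stochastic gradient. Our updates use the following procedure.

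> **Algorithm 1: Normalized direction** (parameters $b\in\mathbb N$ and $\lambda>0$)
>
> 1. Draw a block $v$.
> 2. Draw further blocks $v_0,v_1,\dots$ and maintain $S_n=\max_{0\le j\le n}2^{-j}\max\{\lambda,\|v_j\|\}$. Stop at the first index $N\ge0$ with $\|v\|\le2^NS_N$.
> 3. Independently draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, and draw $J$ more blocks.
> 4. Return $D_t=wv$, where
> $$w=\frac1{S_N}-2^J\Big(\frac1{S_{N+J-1}}-\frac1{S_{N+J}}\Big).$$

A step along $D_t$ is a mini-batch partial SGD step with a scalar stepsize, which may be negative. Only the norms of the additional blocks are used.

### 3.2 Assumptions & Definitions

The first two assumptions are those of MJS.

**Assumption 1 (smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2 (noise).** Each query returns $g(x)=\nabla f(x)+\xi$ with fresh zero-mean noise, such that for all $x$ and all $p\in\mathcal P$,

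$$
\mathbb E\|p\odot\xi\|^2\le M\|p\odot\nabla f(x)\|^2+\sigma^2 .
$$

In the upper bounds we take $\sigma>0$. If the assumption holds with $\sigma=0$, any positive value may be used.

The stepsize factor of MJS is

$$
\alpha_t=\min\{1,\langle u_t,h_t\rangle/\|h_t\|^2\},
$$

which we set to zero if $h_t=0$. The first part of their theorem bounds $\alpha_t^2\|h_t\|^2$, at the cost (1) with $q=1$. The second part bounds $\|u_t\|^2$. Its constant $q$ is the larger of the two constants below.

**Assumption 3 (alignment and similarity).** There are $q_a\ge1$ and $q_s>0$ such that, almost surely for every $t$,

$$
\|u_t\|\,\|h_t\|\le q_a\langle u_t,h_t\rangle,\qquad \|u_t\|\le q_s\|h_t\| .
$$

None of these assumptions bounds $\|h_t\|$ from above. Throughout, we write $\operatorname{avg}X_t=\frac1T\sum_{t=0}^{T-1}\mathbb EX_t$ and take $0<\epsilon\le LF_0$.

### 3.3 Main Result

**Theorem 1.** *Let Assumptions 1–2 hold. Run Algorithm 1 with $b=\lceil128(M+1)\rceil$ and $\lambda=\sigma/\sqrt{M+1}$, and update*

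$$
x_{t+1}=x_t-\eta\,\frac{D_t}{\max\{1,\|D_t\|/\sqrt T\}},\qquad \eta=\frac1{16}\sqrt{\frac{F_0}{LT}} . \tag{2}
$$

*Each step uses at most $7b$ stochastic gradients in expectation. For a suitable $T$, each of the following guarantees holds with the stated expected total number of stochastic gradients.*

- *If $\langle u_t,h_t\rangle\ge0$ almost surely for all $t$, then $\operatorname{avg}\alpha_t\|h_t\|\le\sqrt\epsilon$ with*
$$\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{M+1}{\epsilon}\Big)\cdot LF_0 .$$
- *Under Assumption 3, $\operatorname{avg}\|\nabla f(x_t)\|\le\sqrt\epsilon$ with*
$$\mathcal O\Big(\frac{q_a^2q_s^2\sigma^2}{\epsilon^2}+\frac{q_a^2(M+1)}{\epsilon}\Big)\cdot LF_0 .$$
- *Under Assumption 3, $\operatorname{avg}\|\nabla f(x_t)\|^2\le\epsilon$ with*
$$\mathcal O\Big(\frac{q_a^2q_s^2\sigma^2+q_a^2(M+1)LF_0}{\epsilon^2}\Big)\cdot LF_0 .$$

For a given horizon $T$, the rule does not use $q_a$, $q_s$ or $\epsilon$. The first two counts are at most those of MJS, but they bound the mean norm rather than the mean square. This is the criterion of Arjevani et al. (2023), whose lower bound matches the second count when $q_a=q_s=1$ and $M=0$.

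To compare with constant stepsizes, suppose in addition that $\|h_t\|\le\rho\|u_t\|$. Then $\langle u_t,h_t\rangle\ge\|u_t\|^2/(q_aq_s)$, and a masked sample has second moment at most $(M+1)\rho^2\|u_t\|^2+\sigma^2$. With these constants, the nonconvex bound of Demidovich et al. (2023) becomes

$$
\mathcal O\Big(\frac{q_a^2q_s^2\sigma^2}{\epsilon^2}+(q_s\rho)^2\,\frac{q_a^2(M+1)}{\epsilon}\Big)\cdot LF_0 .
$$

The factor $(q_s\rho)^2$ can be arbitrarily large for fixed $q$. None of our bounds depends on $\rho$.

We prove Theorem 1 in Appendix A. It rests on the following lemma, proved in Appendix B.

**Lemma 2.** *Suppose the blocks in Algorithm 1 are i.i.d. with mean $h$ and $\mathbb E\|v-h\|^2\le s^2/64$, where $s=\max\{\lambda,\|h\|\}$. Then the algorithm uses at most $7$ blocks in expectation, and its output satisfies*

$$
\mathbb ED=c\,\frac hs\quad\text{for some }c\in[3/4,3],\qquad \mathbb E\|D\|^2\le32 .
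$$

The expected output is exactly parallel to $h$. Normalization therefore preserves even a very weak alignment, and the block size need not grow with $q_a$.

The third count in Theorem 1 contains a term absent from (1). One more sampled norm removes it.

**Theorem 3.** *Let Assumptions 1–2 hold. Let $p'_t\in\mathcal P$ be chosen together with $p_t$, and put $m_t=\|p'_t\odot u_t\|$. Suppose that, almost surely for every $t$,*

$$
\|u_t\|\le c_nm_t,\qquad m_t\le c_s\|h_t\|,\qquad m_t\|h_t\|\le c_a\langle u_t,h_t\rangle, \tag{3}
$$

*with constants $c_n,c_s,c_a\ge1$. Run Algorithm 1 with $\lambda=\sqrt{\epsilon/12}/(c_nc_s)$ and $b=\lceil64(M+1+\sigma^2/\lambda^2)\rceil$. Let $\hat u_t$ be the average of $b$ fresh samples of $p'_t\odot g(x_t)$, and update*

$$
x_{t+1}=x_t-\frac{\|\hat u_t\|}{32c_aL}\,D_t .
$$

*Then $\operatorname{avg}\|\nabla f(x_t)\|^2\le\epsilon$ for $T=\lceil512c_n^2c_a^2LF_0/\epsilon\rceil$. The expected total number of stochastic gradients is*

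$$
\mathcal O\Big(\frac{c_n^4c_s^2c_a^2\sigma^2}{\epsilon^2}+\frac{c_n^2c_a^2(M+1)}{\epsilon}\Big)\cdot LF_0 .
$$

The proof is in Appendix C. For $p'_t=p_t$, the conditions (3) are the three criteria of MJS, and the count is at most (1) with $q=c_n\max\{c_s,c_a\}$. If $\mathcal P$ contains the all-one mask, we may instead take $p'_t=\mathbf 1$ and $(c_n,c_s,c_a)=(1,q,q)$, which requires only Assumption 3. In both cases the mean-square conclusion of MJS holds without any exact gradient.

### 3.4 Alternating Training Scheme

The alternating scheme of MJS trains the full network on even steps. On odd steps it trains a core network, with $\tilde x_t=p_t\odot x_t$.

The scales of the two gradients can differ without bound even in a simple model. Take $f(y,z)=\log(1+e^{-y-z})$ with core parameter $y$. Wherever $z\ge0$, a core step satisfies Assumption 3 with $q_a=q_s=\sqrt2$. Yet at $(0,z)$ we have $\|h_t\|/\|u_t\|=(1+e^z)/(2\sqrt2)$.

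On even steps, $\alpha_t\|h_t\|=\|u_t\|$. Suppose only that the core steps satisfy $\langle u_t,h_t\rangle\ge0$. By the first part of Theorem 1, a uniformly chosen even iterate then has expected gradient norm at most $2\sqrt\epsilon$, at the sample complexity of ordinary SGD. The analogous deduction from MJS requires the exact value of $\alpha_t$ on every core step.

## 4 Lower Bounds

Call a rule *blind* if at step $t$ it draws samples only of $p_t\odot g(\tilde x_t)$ and moves by a linear combination of them. It may use randomization, all past observations, the masks, the perturbed points and the constants $L,F_0,M,\sigma,q_a,q_s,T$. The rule (2) is blind.

An *instance* consists of an objective, an oracle and a training scheme satisfying Assumptions 1–3. Below, $L,F_0>0$ are arbitrary and $c_0>0$ is an absolute constant.

**Theorem 4.** *Let $M>1$ and $T\ge1$. For every blind rule that draws one sample per step, there is a two-dimensional instance with $\sigma=0$ and $q_a=q_s=1$ on which*

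$$
\operatorname{avg}\|\nabla f(x_t)\|\ge c_0\sqrt{LF_0}.
$$

Thus, under the hypotheses of MJS, no blind choice of stepsizes makes single-sample partial SGD converge uniformly.

**Theorem 5.** *Let $q\ge3$ and $T\ge q^2$. For every blind rule there is an instance with $M=\sigma=0$, $q_a=q$ and $q_s=1$ on which*

$$
\operatorname{avg}\|\nabla f(x_t)\|^2\ge c_0\,\frac{qLF_0}{\sqrt T}.
$$

On such instances, the rule (2) with $\lambda\le\sqrt{LF_0}$ achieves $320\,qLF_0/\sqrt T$, by inequality (7) below. Theorem 5 is therefore tight up to an absolute constant. Theorem 3 needs only $\mathcal O(q^2LF_0/\epsilon)$ steps on the same instances, so its extra norm changes the optimal rate. Appendices D and E contain the proofs.

## 5 Future Work

Our rules use the noise parameters $M$ and $\sigma$, and it would be useful to adapt to them. Theorem 4 leaves the range $M\le1$ open. Theorem 5 concerns the average over all iterates and does not exclude a better mean-square bound for a selected output. We have not optimized the constants or tested the rules empirically.

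## 6 Conclusion

The sample complexity of partial SGD is attainable without exact gradients and without an upper bound on the perturbed gradient. Repeated sampling at the perturbed point suffices for the mean gradient norm. Matching the mean-square rate requires further information, and one sampled norm at the current point is enough.

## Appendix A: Proof of Theorem 1

We use two standard consequences of smoothness:

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le2L(f(x)-f^\star). \tag{4}
$$

Define

$$
r_t=\frac{\langle u_t,h_t\rangle}{\max\{\lambda,\|h_t\|\}},\qquad \nu=320\sqrt{\frac{LF_0}{T}} .
$$

**Lemma 6.** *In the setting of Theorem 1, if $r_t\ge0$ almost surely for all $t$, then*

$$
\operatorname{avg}\Big[r_t\max\Big\{1,\frac{\|u_t\|}{\sqrt{LF_0}}\Big\}\Big]\le\nu .
$$

*Proof.* A block has conditional variance at most

$$
\frac{M\|h_t\|^2+(M+1)\lambda^2}{b}\le\frac{\max\{\lambda,\|h_t\|\}^2}{64},
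$$

so Lemma 2 applies conditionally at every step.

Write (2) as $x_{t+1}=x_t-\eta\bar D_t$. Then $\|\bar D_t\|\le\sqrt T$, so the iterates are bounded and the expectations below are finite. Moreover,

$$
\|D_t-\bar D_t\|=(\|D_t\|-\sqrt T)_+\le\frac{\|D_t\|^2}{4\sqrt T}.
$$

Lemma 2 therefore gives

$$
\mathbb E_t\langle u_t,\bar D_t\rangle\ge\frac34r_t-\frac{8\|u_t\|}{\sqrt T},\qquad \mathbb E_t\|\bar D_t\|^2\le32 .
$$

Let $V_t=f(x_t)-f^\star+F_0$. We have $V_t\ge F_0$ and $V_t\ge2\sqrt{F_0(f(x_t)-f^\star)}$. By (4),

$$
\frac{V_t}{F_0}\ge\max\Big\{1,\frac{\|u_t\|}{\sqrt{LF_0}}\Big\}. \tag{5}
$$

In particular, $\eta\|u_t\|\le V_t/(16\sqrt T)$ and $L\eta^2\le V_t/(256T)$. Applying (4) to the update yields

$$
\mathbb E_t[V_{t+1}-V_t]\le-\frac34\eta r_t+\frac{V_t}{2T}+\frac{V_t}{16T}
$$

and

$$
|V_{t+1}-V_t|\le\|\bar D_t\|\Big(\eta\|u_t\|+\frac{L\eta^2\sqrt T}{2}\Big)\le\frac{\|\bar D_t\|V_t}{8\sqrt T}.
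$$

The second inequality gives $\mathbb E_t(V_{t+1}-V_t)^2\le V_t^2/(2T)$. Expanding $V_{t+1}^2$, we obtain

$$
\mathbb E_tV_{t+1}^2\le\Big(1+\frac2T\Big)V_t^2-\frac32\eta V_tr_t .
$$

Multiply by $(1+2/T)^{-t-1}$, which is at least $e^{-2}$, take expectations and sum over $t<T$. Since $V_0\le2F_0$,

$$
\operatorname{avg}\frac{V_tr_t}{F_0}\le\frac{8e^2F_0}{3\eta T}=\frac{128e^2}{3}\sqrt{\frac{LF_0}T}\le\nu .
$$

The lemma follows from (5). ∎

*Proof of Theorem 1.* By Lemma 2, the expected number of samples is at most $7bT=\mathcal O((M+1)T)$.

For the first part, put $a_t=\alpha_t\|h_t\|$. When $h_t\ne0$, we have $a_t=\min\{\|h_t\|,\langle u_t,h_t\rangle/\|h_t\|\}$. If $\|h_t\|\ge\lambda$, then $a_t\le r_t$. Otherwise $a_t^2\le\langle u_t,h_t\rangle=\lambda r_t$. Lemma 6 and Jensen's inequality give

$$
\operatorname{avg}a_t\le\nu+\sqrt{\lambda\nu}.
$$

This is at most $\sqrt\epsilon$ for some $T=\mathcal O(1/\epsilon+\lambda^2/\epsilon^2)LF_0$.

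Now let Assumption 3 hold, which implies $r_t\ge0$. If $\|h_t\|\ge\lambda$, then $\|u_t\|\le q_ar_t$. Otherwise $\|u_t\|^2\le q_s\|u_t\|\|h_t\|\le q_aq_s\lambda r_t$. Hence

$$
\operatorname{avg}\|u_t\|\le q_a\nu+\sqrt{q_aq_s\lambda\nu}. \tag{6}
$$

In both cases $\|u_t\|^2\le q_ar_t\max\{\|u_t\|,q_s\lambda\}$, so Lemma 6 also gives

$$
\operatorname{avg}\|u_t\|^2\le q_a\nu\max\{\sqrt{LF_0},\,q_s\lambda\}. \tag{7}
$$

By (6), the second part holds for some $T=\mathcal O(q_a^2/\epsilon+q_a^2q_s^2\lambda^2/\epsilon^2)LF_0$. By (7), the third holds for some $T=\mathcal O\big(q_a^2(LF_0+q_s^2\lambda^2)/\epsilon^2\big)LF_0$. Multiplying each horizon by $7b$ and using $(M+1)\lambda^2=\sigma^2$ gives the stated counts. ∎

## Appendix B: Proof of Lemma 2

Regard the whole sequence $v_0,v_1,\dots$ as drawn in advance, independently of $v$ and $J$. Put $Y_j=\max\{\lambda,\|v_j\|\}$. Since $|Y_j-s|\le\|v_j-h\|$,

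$$
\mathbb E(Y_j-s)^2\le\frac{s^2}{64},\qquad \mathbb EY_j^2\le\frac{81}{64}s^2 .
$$

Also $\mathbb E\|v\|^2\le\frac{65}{64}s^2$.

**The first large block.** Let $K=\min\{j\ge0:Y_j\ge s/2\}$. Chebyshev's inequality gives $\mathbb P(K\ge k)\le16^{-k}$. Therefore

$$
\mathbb EK\le\tfrac1{15},\qquad \mathbb E2^K\le\tfrac87,\qquad \mathbb E8^K\le2 .
$$

By the definition of $S_n$,

$$
S_n\ge2^{-K-1}s\qquad\text{for all }n\ge K. \tag{8}
$$

**The last increase.** Let $R$ be the supremum of the indices $n\ge1$ with $S_n>S_{n-1}$, and let $R=0$ if there are none. By (8), an increase at $n=K+i$ with $i\ge2$ requires $Y_n>2^{i-1}s$, and hence $Y_n-s>2^{i-2}s$.

Given $K$, the blocks after index $K$ retain their original law. Such an increase thus has conditional probability at most $4^{-i-1}$, and

$$
\mathbb E[2^R\mid K]\le2^{K+1}+\sum_{i\ge2}2^{K+i}4^{-i-1}=\frac{17}8\,2^K .
$$

In particular, $S_n$ is almost surely eventually constant. Call its limit $S_\infty$.

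**Second moment.** Let $\Delta_j=1/S_{N+j-1}-1/S_{N+j}\ge0$. Then $\sum_{j\ge1}\Delta_j=1/S_N-1/S_\infty$, and $\Delta_j=0$ for $j>R$. Averaging over $J$ alone gives

$$
\mathbb E_Jw=\frac1{S_\infty},\qquad 
\mathbb E_Jw^2\le\frac1{S_N^2}+\sum_{j\ge1}2^j\Delta_j^2\le\frac{1+2^R}{S_N^2}. \tag{9}
$$

If $N<K$, the stopping rule gives $\|v\|/S_N\le2^N\le2^K$. If $N\ge K$, then (8) gives $\|v\|/S_N\le2^{K+1}\|v\|/s$. In either case,

$$
\frac{\|v\|^2}{S_N^2}\le4^K\Big(1+\frac{4\|v\|^2}{s^2}\Big).
$$

The pair $(K,R)$ is independent of $v$. Hence

$$
\mathbb E\|wv\|^2\le\mathbb E\big[4^K(1+2^R)\big]\;\mathbb E\Big[1+\frac{4\|v\|^2}{s^2}\Big]\le\frac{25}4\cdot\frac{81}{16}<32 .
$$

**Mean.** Although $N$ depends on $v$, the limit $S_\infty$ does not. By (9),

$$
\mathbb E[wv]=\mathbb E[v/S_\infty]=h\,\mathbb E[1/S_\infty].
$$

Inequality (8) gives $\mathbb E[1/S_\infty]\le16/(7s)\le3/s$. For the lower bound,

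$$
\mathbb ES_\infty^2\le\sum_{j\ge0}4^{-j}\,\mathbb EY_j^2\le\frac{27}{16}s^2,
$$

so Jensen's inequality gives $\mathbb E[1/S_\infty]\ge(\mathbb ES_\infty^2)^{-1/2}\ge3/(4s)$.

**Cost.** Let $m$ be the least nonnegative integer with $2^m\ge2\|v\|/s$. By (8), $N\le K+m$. If $m\ge1$, then $m\le2^{m-1}<2\|v\|/s$, so $\mathbb Em\le9/4$. The algorithm uses $N+J+2$ blocks, and the mean of this number is at most $\frac1{15}+\frac94+2+2<7$. ∎

## Appendix C: Proof of Theorem 3

Put $\mu=c_s\lambda=\sqrt{\epsilon/12}/c_n$, so that $\mu\ge\lambda$. The choice of $b$ ensures the hypothesis of Lemma 2. It also gives

$$
\mathbb E_t\|\hat u_t\|^2\le\tfrac{65}{64}\max\{m_t,\mu\}^2 .
$$

By Jensen's inequality, $\mathbb E_t\|\hat u_t\|\ge m_t$.

Define $r_t$ as in Appendix A. It is nonnegative by (3). Since $\hat u_t$ and $D_t$ are conditionally independent, (4) and Lemma 2 yield

$$
\mathbb E_tf(x_{t+1})\le f(x_t)-\frac{3c_am_tr_t-\frac{65}{32}\max\{m_t,\mu\}^2}{128c_a^2L}.
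$$

If $m_t\ge\mu$, then (3) gives $\|h_t\|\ge\lambda$ and $c_ar_t\ge m_t$. The numerator is then at least $m_t^2/2$. If $m_t<\mu$, it is at least $-\frac{65}{32}\mu^2$. In both cases it is at least $m_t^2/2-3\mu^2$.

Taking expectations and summing gives

$$
\operatorname{avg}\|u_t\|^2\le c_n^2\operatorname{avg}m_t^2\le6c_n^2\mu^2+\frac{256c_n^2c_a^2LF_0}{T}\le\epsilon .
$$

The expected number of samples is at most $8bT$, which has the stated order. ∎

## Appendix D: Proof of Theorem 4

Both lower bounds use a random objective $f\ge0$ and start at the origin. The value $f(0)$ and the smoothness constant will be at most an absolute constant $C$. Replacing $f$ by

$$
x\mapsto\frac{F_0}{C}\,f\big(x\sqrt{L/F_0}\big)
$$

and rescaling the perturbed points gives the required $L$ and $F_0$. This multiplies gradients by $\sqrt{LF_0}/C$ and preserves $M$, $q_a$ and $q_s$. It therefore suffices to prove the normalized bounds on average over the random objective, and then fix a realization.

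**The instance.** Fix a smooth function $\phi$ with $0\le\phi'\le1$, with $\phi=0$ on $(-\infty,-1]$, and with $\phi'=1$ on $[0,\infty)$. Fix a smooth $\beta\ge0$ supported in $(-1,1)$ with $\beta(0)=1$. Set

$$
\varrho=\frac{\sqrt M+1}{\sqrt M-1},\qquad H=\varrho^{2T}.
$$

Independently draw a uniform sign $\omega$, and values $H_0,\dots,H_{T-1}$ uniform on $\{\varrho,\dots,\varrho^{2T}\}$. Define

$$
f(y,\tau)=\phi(\omega y)+H^2\sum_{t<T}\beta\Big(\frac\tau H-2t-2\Big)\Big(1+\omega\frac{H_t-1}{H}\sin\frac yH\Big).
$$

The terms of the sum are nonnegative, have disjoint supports and vanish near $\tau=0$. The Hessian of $f$ is bounded by an absolute constant, because differentiating twice cancels the factor $H^2$.

The scheme uses $p_t=(1,0)$ and $\tilde x_t=(0,(2t+2)H)$. These choices reveal nothing about $\omega$ or the $H_t$. The iterates have the form $(y_t,0)$, and

$$
u_t=(\omega\phi'(\omega y_t),0),\qquad h_t=(\omega H_t,0).
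$$

Assumption 3 thus holds with $q_a=q_s=1$. The oracle returns $Z\nabla f$, with a fresh $Z$ uniform on $\{1+\sqrt M,1-\sqrt M\}$. It satisfies Assumption 2 with $\sigma=0$.

**The bound.** Given $\omega$, the observations $\omega H_tZ/(\sqrt M-1)$ are independent and uniform on

$$
\{\omega\varrho^2,\dots,\omega\varrho^{2T+1}\}\cup\{-\omega\varrho,\dots,-\omega\varrho^{2T}\}.
$$

The sets for $\omega=1$ and $\omega=-1$ each have $4T$ elements and share $4T-2$ of them. The two laws of one observation are therefore at total variation distance $1/(2T)$. The two laws of the entire run are at distance at most $1/2$. Consequently,

$$
\mathbb E\|u_t\|\ge\tfrac12\mathbb P(y_t\ge0\mid\omega=1)+\tfrac12\mathbb P(y_t\le0\mid\omega=-1)\ge\tfrac14
$$

for every $t<T$. ∎

## Appendix E: Proof of Theorem 5

We use the normalization from Appendix D. We first show that one masked coordinate lets a training scheme produce any desired vector $h_t$.

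**Lemma 7.** *Let $f_1:\mathbb R^n\to[0,\infty)$ be $C^2$, with $f_1(0)\le C_1$ and $\|\nabla^2f_1\|\le C_1$. Put $\varpi(x)=\sqrt{1+\|x\|^2}$. There is $f:\mathbb R^{n+1}\to[0,\infty)$, with smoothness constant depending only on $C_1$, such that*

$$
f(x,\tau)=f_1(x)\ \text{ for }\tau\le1,\qquad \nabla_xf\big(h,3\varpi(h)\big)=h\ \text{ for all }h\in\mathbb R^n .
$$

*Proof.* Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set

$$
f(x,\tau)=f_1(x)+\kappa\big(\tau/\varpi(x)\big)\big(\tfrac12\|x\|^2-f_1(x)\big).
$$

Nonnegativity and both identities are immediate.

The derivatives of $\kappa(\tau/\varpi)$ vanish unless $\varpi\le\tau\le2\varpi$. Since $\|\nabla\varpi\|\le1$ and $\|\nabla^2\varpi\|\le1/\varpi$, its $k$-th derivative has norm $\mathcal O(\varpi^{-k})$ for $k=0,1,2$.

By (4), $\|\nabla f_1(0)\|^2\le2C_1^2$. The $k$-th derivative of $\frac12\|x\|^2-f_1(x)$ therefore has norm $\mathcal O(\varpi^{2-k})$, with a constant depending only on $C_1$. The product rule now bounds $\nabla^2f$. ∎

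*Proof of Theorem 5.* The objective will be a staircase with a hidden offset. Short steps cross its steep parts slowly. Long steps raise the loss in other coordinates, which keeps later parts of the staircase steep.

**The objective.** Set $\theta=3/q\le1$, $\ell=T^{-1/2}$ and $P=6\theta\sqrt T\ge18$. Fix smooth functions with the following properties:

- $\psi:\mathbb R\to[0,1]$ satisfies $\psi(0)=0$ and equals $1$ outside $(-1,1)$.
- $\chi_0:\mathbb R\to[0,1]$ equals $1$ on $[0,1]$ and is supported in $[-1,2]$. Let $\chi$ be its $P$-periodization.
- $\Lambda:\mathbb R\to[2,6]$ satisfies $-1\le\Lambda'\le0$, with $\Lambda'=-1$ on $[-1,1]$ and $\Lambda'=0$ outside $[-2,2]$.

Independently draw $\omega$ uniform on $[0,P)$ and $U_0,\dots,U_{T-1}$ uniform on $(0,1]$. Put $\ell_j=\min\{1,\ell/U_j\}$. For $(y,z,\zeta)\in\mathbb R\times\mathbb R^T\times\mathbb R^T$, define

$$
A(y)=\int_0^y\chi(y'+\omega)\,dy',\qquad B(z)=6+\sum_{j<T}\ell_j^2\,\psi(z_j/\ell_j),
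$$

$$
f_1(y,z,\zeta)=B\,\Lambda(A/B)+\tfrac12\|\zeta\|^2 .
$$

Write $a=A/B$ and $G=\Lambda(a)-a\Lambda'(a)\in[0,8]$. Then

$$
\nabla f_1=\big(\Lambda'(a)\chi(y+\omega),\ G\nabla B,\ \zeta\big). \tag{10}
$$

The Hessian of $B\Lambda(A/B)$ is

$$
G\nabla^2B+\Lambda'(a)\nabla^2A+\frac{\Lambda''(a)}B(\nabla A-a\nabla B)(\nabla A-a\nabla B)^\top .
$$

The norms of $\nabla A$, $\nabla^2A$ and $\nabla^2B$ are bounded by absolute constants. Also $B\ge6$, and (4) gives $\|\nabla B\|^2=\mathcal O(B)$. Since $\Lambda''(a)=0$ for $|a|>2$, the Hessian is bounded by an absolute constant.

Finally, $f_1\ge0$ and $f_1(0)\le36$. We extend $f_1$ by Lemma 7 and always mask the added coordinate. It stays at zero, so we omit it from the notation.

**The scheme.** Write $x_t=(y^t,z^t,\zeta^t)$. Let $n(v)=v/\|v\|$, with $n(0)=0$, and let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. Define

$$
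d_t=\big(\theta,\ e_t-\theta\,n(\nabla B(z^t)),\ e_t-\theta\,n(\zeta^t)\big).
$$

Choose an absolute constant $C_2$ with $\|\nabla f_1(x)\|\le C_2(1+\|x\|)$ for all $x$. The scheme selects the perturbed point from Lemma 7 that produces

$$
h_t=-C_2(1+\|x_t\|)\,d_t .
$$

There is no noise, so every blind update has the form $x_{t+1}=x_t+\eta_td_t$ with $\eta_t\in\mathbb R$.

Since $\psi'(0)=0$, induction shows that $z^t$, $\nabla B(z^t)$ and $\zeta^t$ are supported on indices below $t$. Hence $1\le\|d_t\|\le\sqrt5$, and (10) gives

$$
-\langle u_t,d_t\rangle=\theta\big(|\partial_yf_1|+\|\nabla_zf_1\|+\|\zeta^t\|\big)\ge\theta\|u_t\| .
$$

Assumption 3 thus holds with $q_a=q$ and $q_s=1$.

The same induction shows that $x_t$, $\tilde x_t$, $h_t$ and $\eta_t$ depend only on the rule's random seed and on $\ell_0,\dots,\ell_{t-1}$. In particular, the whole trajectory is independent of $\omega$.

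Let $\mathcal E=\operatorname{avg}\|u_t\|^2$, where the expectation includes the random objective. Suppose for a contradiction that $\mathcal E\le1/(4P)$. From now on, let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else.

**The squared step lengths are small.** For every $j$,

$$
\|\zeta^{j+1}\|^2\ge\|\zeta^j\|^2-2\theta|\eta_j|\|\zeta^j\|+\eta_j^2\ge(1-2\theta^2)\|\zeta^j\|^2+\tfrac12\eta_j^2 .
$$

Summing over $j<t$ and using $\|\zeta^j\|\le\|u_j\|$ gives

$$
\mathbb E\Big[\ell\sum_{j<t}\eta_j^2\Big]\le\ell(2+4\theta^2T)\,\mathcal E\le6\theta^2\sqrt T\,\mathcal E\le\frac14 .
$$

By Markov's inequality, with probability at least $3/4$,

$$
\ell\sum_{j<t}\eta_j^2\le1 . \tag{11}
$$

**Distance travelled increases $B$.** Put $X_j=\ell_j^2\,\mathbf 1\{\ell_j\le|\eta_j|\}\in[0,1]$. Step $j$ sets coordinate $j$ of $z$ to $\eta_j$. If $|\eta_j|\ge\ell_j$, the corresponding derivative of $B$ is zero, so that coordinate never moves again. Therefore

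$$
B(z^t)\ge6+\sum_{j<t}X_j .
$$

Let $\mu_j$ be the conditional mean of $X_j$ given the seed and $\ell_0,\dots,\ell_{j-1}$. The variable $\ell_j$ has density $\ell/x^2$ on $[\ell,1)$, so

$$
\mu_j\ge\ell\big(\min\{|\eta_j|,1\}-\ell\big)\ge\ell|\eta_j|-\ell\eta_j^2-\frac1T .
$$

On $[0,1]$ we have $e^{-x}\le1-x/2$. The conditional mean of $e^{-X_j}$ is thus at most $e^{-\mu_j/2}$, and

$$
\mathbb E\exp\sum_{j<t}\big(\mu_j/2-X_j\big)\le1 .
$$

By Markov's inequality, with probability at least $1-e^{-2}$,

$$
\sum_{j<t}\mu_j\le2\sum_{j<t}X_j+4 . \tag{12}
$$

**The iterate meets a steep part.** The event that both (11) and (12) hold has probability greater than $1/2$. On this event, $\ell\sum_{j<t}|\eta_j|\le2\sum_{j<t}X_j+6$, and so

$$
|y^t|\le\theta\sum_{j<t}|\eta_j|\le\frac P3\Big(\sum_{j<t}X_j+3\Big).
$$

The integral of $\chi$ over one period is at most $3$. Hence

$$
|A(y^t)|\le3\Big(\frac{|y^t|}P+1\Big)\le\sum_{j<t}X_j+6\le B(z^t).
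$$

By (10), $\partial_yf_1(x_t)=-\chi(y^t+\omega)$ on this event. The event and $y^t$ are jointly independent of $\omega$. Conditionally on them, $\chi(y^t+\omega)=1$ with probability at least $1/P$. It follows that $\mathcal E\ge1/(2P)$, a contradiction.

We conclude that $\mathcal E>1/(4P)=q/(72\sqrt T)$. Fixing a realization of the objective and rescaling completes the proof. ∎
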